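\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}

\title{Model Bias without Contraction: Sharp Thresholds for Model-Based Reinforcement Learning with Stochastic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based reinforcement learning (MBRL) is routinely applied to unstable deterministic systems, for which Lipschitz bounds on the model bias grow exponentially with the horizon $H$. In this paper, we determine how accurate the model has to be when the policy is stochastic. For an open and dense set of smooth, locally invertible systems, a model with Wasserstein error $\epsilon$ evaluates every Lipschitz policy with action noise $\sigma$ to within $O(H^2\epsilon/\sigma^2)$. For smoothly parameterized policies it gives the policy gradient to within $O(H^3\epsilon/\sigma^3)$. This holds in any dimension, even with one actuator, and requires neither stability nor accurate model Jacobians. The factor $\sigma^{-2}$ is optimal on an open set of systems in every dimension. If the noise is instead chosen by a maximum entropy objective with temperature $\alpha$, the accuracy needed in episodic problems is $\exp(-\Theta(\min\{H,\sqrt{H/\alpha}\}))$, and the lower bound applies to every planning method.
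\end{abstract}

\section{Introduction}

Model-based reinforcement learning (MBRL) saves real samples by training on imaginary ones. The price is model bias: a small one-step error is fed back into the model and may compound along the rollout. Two kinds of analysis are common. Bounds in total variation are polynomial in the horizon \citep{janner2019}, but they are vacuous for deterministic dynamics, where any inexact prediction has error one. Bounds in Wasserstein distance remain meaningful \citep{asadi2018}, but they multiply the error by a Lipschitz constant at every step.

\citet{tan2020} proposed model-embedding MBRL (MEMB), which trains a maximum entropy actor by differentiating through a learned model and trains the critic on real data. Their Wasserstein bounds assume that the closed loop is a contraction.\footnote{Their constant $\bar K=K_\pi K_m<1$ has to be read as the Lipschitz constant of the closed loop. Taken literally, their first theorem would give zero bias for a policy that ignores the state.} Their benchmarks, such as the inverted pendulum and the hopper, are unstable. Moreover, their algorithm is built on a stochastic policy, while their bounds gain nothing from its randomness. This suggests a question: \emph{can the randomness of the policy replace contraction, and how accurate must the model then be?}

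The difficulty is that policy noise enters only through the actuators. There may be far fewer actuators than state variables, and along some trajectories the noise has no first-order effect on an unstable direction, however long one waits. A small change of the dynamics cannot remove such \emph{singular} trajectories, and a learned policy may follow one.

We answer the question for the two usual ways of making a policy stochastic.
\begin{itemize}
\item \emph{Fixed noise level $\sigma$.} For a generic system the model bias is $O(H^2\epsilon/\sigma^2)$. The power of $\sigma$ does not depend on the dimension, on the number of actuators or on the instability. On an open set of systems, an error of $2\sigma^2$ already changes the return by order $H$.
\item \emph{Entropy bonus $\alpha$.} The optimal policy may now give up entropy in order to steer along a narrow path. For $1/H\le\alpha\le1$ the error is amplified by $\exp(\Theta(\sqrt{H/\alpha}))$ in the worst case. So an entropy bonus removes exponential compounding, but it does not give polynomial bounds.
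\end{itemize}
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Policy & Sufficient $\epsilon$ & Insufficient $\epsilon$\\
\midrule
Soft optimal, $\alpha\le1/H$ & $e^{-CH}$ & $e^{-cH}$\\
Soft optimal, $1/H\le\alpha\le1$ & $e^{-C\sqrt{H/\alpha}}$ & $e^{-c\sqrt{H/\alpha}}$\\
Noise level $\sigma$, with $H\ge C\log(1/\sigma)$ & $c\sigma^2/H$ & $2\sigma^2$\\
\bottomrule
\end{tabular}
\caption{Model accuracy needed to keep the error in an episodic return below a small fraction of $H$. Sufficiency holds for generic systems. Insufficiency holds on nonempty open sets of systems, for large $H$ and small $\sigma$.}
\label{tab}
\end{table}

\textbf{Contributions:} We prove that in a generic discrete-time system the actions act at second order along \emph{every} long singular trajectory (Theorem~\ref{thm:generic}). From this we derive polynomial bounds on the bias of the return and of the model-embedded policy gradient (Theorem~\ref{thm:noise}). We then bound the growth of the bias under an entropy bonus, including for an idealized MEMB (Theorem~\ref{thm:soft}). Finally, we prove the corresponding lower bounds (Theorems~\ref{thm:lownoise} and~\ref{thm:lowsoft}).

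\textbf{Related work:} The earlier polynomial bounds that we know rely on stability, on an assumed Lipschitz constant of the value function, or on process noise in every state coordinate. Appendix~\ref{app:related} discusses them and credits the tools that we borrow.

\section{Preliminaries}
This section fixes the control problem, the maximum entropy objective and the policy gradient.

\subsection{MDP}
States lie in a compact convex set $\cS\subset\R^d$ with nonempty interior, and actions lie in $\cA=[-1,1]^m$. A \emph{system} is a map $f$, of class $C^2$ near $\cS\times\cA$, that sends this set into the interior of $\cS$. The environment moves by $s_{t+1}=f(s_t,a_t)$. The reward $r:\cS\times\cA\to[0,1]$ is known and Lipschitz, and the initial distribution is arbitrary.

In the \emph{episodic} case $\gamma=1$ and $0\le t<H$. In the \emph{discounted} case $\gamma<1$, $t\ge0$ and $H=1/(1-\gamma)$. In both cases $\sum_t\gamma^t=H$. The true return is $\eta(\pi)=\E\sum_t\gamma^tr(s_t,a_t)$, with value functions $V_t^\pi$ and $Q^\pi_t=r+\gamma V^\pi_{t+1}\circ f$.

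A \emph{model} is any Markov kernel $\hat p$ from $\cS\times\cA$ to $\cS$. It is \emph{$\epsilon$-accurate} if
\[
W\big(\hat p(\cdot|s,a),\delta_{f(s,a)}\big)=\int|s'-f(s,a)|\,\hat p(ds'|s,a)\le\epsilon\qquad\text{for all }s,a,
\]
where $W$ is the 1-Wasserstein distance. The model need not be continuous. A hat marks a quantity computed in the model.

\subsection{Probabilistic Reinforcement Learning}
Integrals, volumes and densities on $\cA$ and its powers refer to the uniform probability measure. For $\alpha\in(0,1]$, the soft return and the regret are
\[
\eta_\alpha(\pi)=\E\sum_t\gamma^t\big[r(s_t,a_t)-\alpha\log\pi_t(a_t|s_t)\big],\qquad \Reg(\pi)=\sup_{\pi'}\eta_\alpha(\pi')-\eta_\alpha(\pi).
\]
The soft Bellman operator
\[
\cT_\gamma U(s)=\alpha\log\int\exp\Big(\frac{r(s,a)+\gamma U(f(s,a))}{\alpha}\Big)da
\]
is $\gamma$-Lipschitz in the supremum norm. The optimal soft values satisfy $V_t^*=\cT_\gamma V^*_{t+1}$ and lie in $[0,H]$. Here $V^*_H=0$ in the episodic case, and $V_t^*=V^*$ does not depend on $t$ in the discounted case. The optimal policy is $\pi_t^*\propto e^{Q_t^*/\alpha}$ with $Q_t^*=r+\gamma V_{t+1}^*\circ f$ \citep{levine2018}.

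\subsection{Stochastic Value Gradient}
Value gradient methods reparameterize the policy and the model and back-propagate through them \citep{heess2015}. If this is done along full imaginary rollouts, and differentiation commutes with expectation, the mean of the estimator is
\begin{equation}\label{eq:pg}
\nabla_\theta\hat\eta(\pi)=\sum_t\gamma^t\,\hat\E\int\nabla_\theta\pi_t(a|s_t)\,\hat Q_t^\pi(s_t,a)\,da .
\end{equation}
We take \eqref{eq:pg} as the definition of the model gradient. The true gradient is the same expression without hats.

\textbf{Notation:} $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|$ is the supremum norm and $\Lip$ is the Lipschitz constant. Constants $C,c>0$ may change from line to line. They never depend on $H$, $\sigma$ or the model.

\section{Systems and Policies}

\subsection{Dynamics}
Let $F_k(s,\ba)$ be the state reached from $s$ by the actions $\ba=(a_0,\dots,a_{k-1})$. Put
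\[
J=\partial_\ba F_k(s,\ba)\in\R^{d\times km},\qquad \lambda(s,\ba)=\min_{|p|=1}|J^\top p| .
\]
A trajectory is \emph{singular} if $\lambda=0$. We use three conditions, each required for some $k$.
\begin{itemize}
\item $f$ is \emph{linearly controllable} if $\lambda>0$ on $\cS\times\cA^k$.
\item $f$ is \emph{nondegenerate} if the Hessian $\partial_\ba^2(p\cdot F_k)$ has rank at least $d+1$ whenever $p\ne0$ and $J^\top p=0$.
\item $f$ is of \emph{finite type} if there are $C_0$ and $\nu\in(0,1]$ with $\vol\{\ba:\lambda(s,\ba)\le\delta\}\le C_0\delta^\nu$ for all $s$ and all $\delta>0$.
\end{itemize}
Each condition implies the next, and none involves the policy or limits the instability. For example, a scalar system $s'=h(s)+a^2$ with $h'>0$ is nondegenerate with $k=2$, but it is not linearly controllable. We call $f$ \emph{locally invertible} if $\partial_sf$ is invertible everywhere. This holds whenever $f$ comes from sampling a smooth differential equation.

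\subsection{Policies with a Fixed Noise Level}
Fix $K\ge1$ and let $\sigma\in(0,1]$. A policy is \emph{$\sigma$-exploring} if each $\pi_t$ has a Lipschitz density on $\cS\times\cA$ such that, almost everywhere,
\begin{equation}\label{eq:explore}
\pi_t(a|s)+\sigma|\nabla_{s,a}\pi_t(a|s)|\le K\sigma^{-m}e^{-|a-\mu_t(s)|/\sigma}
\end{equation}
for some $K$-Lipschitz map $\mu_t:\cS\to\cA$. We also allow $\pi_t$ to be a mixture of such densities with state-independent weights. Thus any policy in the Lipschitz class of \citet{tan2020} becomes $\sigma$-exploring once truncated Gaussian noise is added. Squashed Gaussians with bounded Lipschitz mean also qualify (Appendix~\ref{app:derivation}).

For statements on gradients we further assume
\begin{equation}\label{eq:param}
\int|\nabla_\theta\pi_t(a|s)|\,da\le\frac K\sigma,\qquad
\int|\nabla_\theta\pi_t(a|s)-\nabla_\theta\pi_t(a|s')|\,da\le\frac K{\sigma^2}|s-s'| .
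\end{equation}
This is the scaling of a Gaussian whose mean is smooth in $(s,\theta)$.

\subsection{Policies with an Entropy Bonus}
We consider two ways of using the model. The \emph{planning policy} $\hat\pi$ is the optimal soft policy of the model. The \emph{MEMB policy} $\tilde\pi$ idealizes the algorithm of \citet{tan2020}: the actor looks one step ahead through the model, and the critic is exact in the real environment. In the episodic case it is defined backwards in time by
\[
\tilde\pi_t(a|s)\propto\exp\frac1\alpha\Big(r(s,a)+\int\tilde V_{t+1}(s')\,\hat p(ds'|s,a)\Big),
\]
where $\tilde V_{t+1}$ is the true soft value of $\tilde\pi$.

\section{Theoretical Analysis}
We first show that the conditions on the dynamics are typical, and then bound the model bias under them. All proofs are in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:generic}
Let $d,m\ge1$.
\begin{enumerate}
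\item[(a)] Among the locally invertible systems, those that are nondegenerate with $k=2d(d+1)^2(2d+3)$ form an open and dense set in the $C^2$ topology. For every $D\ge3k$, this set contains Lebesgue-almost every locally invertible polynomial system of degree at most $D$.
\item[(b)] Every nondegenerate system is of finite type. So is every real-analytic system whose reachable set from each state has nonempty interior.
\end{enumerate}
\end{theorem}

Part (a) concerns every initial state and every action sequence, including those that revisit states. This is why the next bound is uniform over policies.

\begin{theorem}\label{thm:noise}
Let $f$ be of finite type. Put $q=1$ if $f$ is linearly controllable, $q=2$ if it is only nondegenerate, and $q=2km/\nu$ otherwise. There is $C=C(f,r,K)$ with the following property, in both the episodic and the discounted case. Let $\pi$ be $\sigma$-exploring, let $\hat p$ be $\epsilon$-accurate, and let $\pi'$ be any Markov policy with $W(\pi'_t(\cdot|s),\pi_t(\cdot|s))\le\epsilon_\pi$ for all $t,s$. Then
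\[
|\eta(\pi)-\hat\eta(\pi')|\le CH^2\,\frac{\epsilon+\epsilon_\pi}{\sigma^q}.
\]
If \eqref{eq:param} also holds, then
\[
|\nabla_\theta\eta(\pi)-\nabla_\theta\hat\eta(\pi)|\le CH^3\,\frac{\epsilon}{\sigma^{q+1}} .
\]
\end{theorem}

Together, the two theorems give $q\le2$ for a generic system. A policy that maximizes $\hat\eta$ over any class of $\sigma$-exploring policies is then within $2CH^2\epsilon/\sigma^2$ of the best one in that class. The gradient bound uses only the prediction error, which is what a regression loss measures. The Jacobians of the model may be arbitrarily wrong.

An optimal soft policy need not be $\sigma$-exploring for any fixed $\sigma$ as $H$ grows, so it needs a separate analysis. Put
\[
M=\min\{H,\sqrt{H/\alpha}\},\qquad L=\sup_t\Lip V_t^* .
\]

\begin{theorem}\label{thm:soft}
If $f$ is of finite type, then $L\le e^{CM}$. In the episodic case $C$ depends only on $d,m,k,\nu,C_0,\|f\|_{C^2}$ and $\Lip r$. In the discounted case it also depends on $\alpha$. For every $\epsilon$-accurate model,
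\[
\Reg(\hat\pi)\le\min\Big\{2H^2L\epsilon,\ \frac{H^3L^2\epsilon^2}{2\alpha}\Big\}.
\]
In the episodic case, if $HL\epsilon\le\alpha$, then $\Reg(\tilde\pi)\le2HL^2\epsilon^2/\alpha$.
\end{theorem}

Informally, the square root arises as follows. To amplify an error for $n$ steps without the noise washing it out, the policy must stay within about $e^{-n}$ of singular or saturated actions. This costs about $\alpha n^2$ in entropy, and at most $H$ can be gained in return. Note also that the quadratic bound for the real critic is smaller by a factor of order $H^2$. This agrees with the ablation of \citet{tan2020}, although we do not prove a separation between the two policies.

These results have limits. The constants depend on the system and may be very large in high dimension. The true dynamics is smooth, which excludes hard contacts. Genericity refers to all locally invertible systems; within a subclass such as the analytic control-affine systems, Theorem~\ref{thm:generic}(b) gives only some finite $q$ under its reachability condition. Finally, we bound the bias of the gradient and not its variance.

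\section{Lower Bounds}
This section answers two questions. (1) Can the power of $\sigma$ be lowered for generic systems? (2) Can a better planner avoid the factor $e^{CM}$? Both answers are negative, and the examples survive small perturbations of the dynamics.

\textbf{Fixed noise level:} The example has an unstable equilibrium whose unstable direction responds to the action only at second order. Let $e_1$ be the first coordinate vector.

\begin{theorem}\label{thm:lownoise}
For all $d,m\ge1$ there are a state space, a reward, constants $K,C,\sigma_0$ and a nonempty $C^2$-open set $\mathcal U$ of locally invertible systems with the following property. For every $f\in\mathcal U$ and $\sigma\le\sigma_0$, there are an initial state and a $\sigma$-exploring policy whose returns under $f+2\sigma^2e_1$ and $f-2\sigma^2e_1$ differ by at least $H-C\log(1/\sigma)$, for every $H$.
\end{theorem}

Both maps are $2\sigma^2$-accurate models of $f$ with exact Jacobians. For $H$ about $2C\log(1/\sigma)$, one of them misjudges the return by at least $H/4$. Hence no bound of the form $\mathrm{poly}(H)\,\epsilon/\sigma^q$ with $q<2$ holds for any $f\in\mathcal U$. In particular, linear controllability is not generic.

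\textbf{Entropy bonus:} In this example a rewarding region can be reached only by nearly saturating the actuator for many steps, as when a pendulum is caught at the limit of its torque.

\begin{theorem}\label{thm:lowsoft}
For $d=m=1$ there are a state space, a reward, a smooth function $\psi:\cS\to[0,1]$, a constant $H_0$ and a nonempty open set $\mathcal U$ of linearly controllable systems with the following property. Let $f\in\mathcal U$, $H\ge H_0$ and $\alpha\in(0,1]$, in either the episodic or the discounted case. Then there are an initial state and $\epsilon\le e^{-M/50}$ such that every policy, even a history-dependent one, has regret at least $H/8$ in one of the two systems $f\pm\epsilon\psi$.
\end{theorem}

The single model $f$ is $\epsilon$-accurate for both systems, and both satisfy the hypotheses of Theorem~\ref{thm:soft} with constants independent of $H$ and $\alpha$. So the accuracy needed to guarantee regret below $H/8$ is $e^{-\Theta(M)}$. This is uniform in $\alpha$ in the episodic case, and holds for each fixed $\alpha$ in the discounted case.

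\appendix

\section{Related work}\label{app:related}
The closest results are the Wasserstein bounds of \citet{asadi2018} and \citet{tan2020}, which need the Lipschitz constant of the dynamics to be below $1/\gamma$ and $1$, respectively. Beyond that range, \citet{harder2024} give sharp H\"older bounds on the value of a fixed policy. They also show that Gaussian noise in every state coordinate restores differentiability. Such process noise underlies the polynomial bounds of \citet{kakade2020} as well. \citet{eysenbach2022} prove robustness of maximum entropy policies to changes measured by ratios of transition densities, which deterministic systems do not have.

For value gradients, \citet{clavera2020} and \citet{zhang2023} bound the bias by the Jacobian error of the model times a factor that is exponential in the rollout length for expansive dynamics. \citet{zhangzou2026} emphasize that pathwise and score-function estimators have the same mean under policy noise, which is the content of \eqref{eq:pg}. In imitation learning, \citet{simchowitz2025} prove exponential compounding, and \citet{zhang2025} avoid it by adding noise to the demonstrations of a stabilizing expert.

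Several of our tools are classical. The reachability condition in Theorem~\ref{thm:generic}(b) is forward accessibility \citep{jakubczyk1990}, whose link to the regularity of Markov chains is developed in \citet[Chapter~7]{meyn1993}. Lemma~\ref{lem:ibp} is a finite-dimensional Malliavin integration by parts. Cancelling a change of state by a change of noise, up to a contracting remainder, is the method of \citet{hairer2006} and \citet{kuksin2020}, and it yields inequalities of Doeblin--Fortet type. The exponential transform in Lemma~\ref{lem:soft} is that of \citet{todorov2006}. Lemma~\ref{lem:small} is in the spirit of the principle that forms of high rank are well distributed \citep{birch1962}. Generic singular trajectories were studied by \citet{chitour2008} in continuous time, and by \citet{bochi2012} for constant inputs of discrete-time semilinear systems. Treating periodic orbits separately in a dimension count is familiar from embedding theorems \citep{sauer1991}. Our contributions are the second-order genericity theorem and the two sharp rates, $\sigma^{-2}$ and $e^{\Theta(M)}$.

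\section{Proof}\label{app:proof}
We prove six lemmas and then the theorems. Fix $k$, and write $F=F_k$, $N=km$ and $s_t=F_t(s,\ba)$. The derivative $\nabla_s$ is taken with the actions held fixed. Put $\lambda_0=\min\{\lambda,\dist(\ba,\partial\cA^k)\}$ and
\[
\Sigma_\delta(s)=\{\ba\in\cA^k:\lambda_0(s,\ba)\le2\delta\}.
\]
These are the nearly singular or nearly saturated action sequences. For a system of finite type, $\vol\Sigma_\delta(s)\le C\delta^\nu$.

The first lemma trades a change of state for a change of actions outside $\Sigma_\delta$.

\begin{lemma}\label{lem:ibp}
For $s\in\cS$, $\delta\in(0,1]$, $g\in C^1(\cS)$ and a Lipschitz function $w\ge0$ on $\cA^k$,
\[
\Big|\int w\,\nabla_s(g\circ F)\,d\ba\Big|\le C\int_{\lambda\ge\delta}\frac{w/\delta+|\nabla w|}{\lambda}\,|g(F)|\,d\ba+C\int_{\Sigma_\delta(s)}w\,|\nabla g(F)|\,d\ba,
\]
where $C$ depends only on $d,m,k$ and $\|f\|_{C^2}$.
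\end{lemma}

\begin{proof}
Let $\chi=\min\{1,(\lambda_0/\delta-1)_+\}$. It is $C/\delta$-Lipschitz in $\ba$, equals $1$ off $\Sigma_\delta$, and vanishes where $\lambda_0\le\delta$. The part of the integral with weight $(1-\chi)w$ is bounded by the last term.

For the other part, fix a unit vector $e\in\R^d$. On $\{\lambda>0\}$ put $J^+=J^\top(JJ^\top)^{-1}$ and $X=J^+(\partial_sF)e$. Since $JX=(\partial_sF)e$, we have $e\cdot\nabla_s(g\circ F)=X\cdot\nabla_\ba(g\circ F)$. From $|J^+|=1/\lambda$ and
\[
dJ^+=(I-J^+J)\,dJ^\top(JJ^\top)^{-1}-J^+\,dJ\,J^+
\]
we get $|X|\le C/\lambda$ and $|\partial_\ba X|\le C/\lambda^2$. Integration by parts produces no boundary term, so
\[
\int\chi w\,X\cdot\nabla_\ba(g\circ F)\,d\ba=-\int g(F)\operatorname{div}(\chi wX)\,d\ba .
\]
The divergence vanishes on $\{\lambda<\delta\}$ and is at most $C(w/\delta+|\nabla w|)/\lambda$ in absolute value elsewhere.
\end{proof}

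The next lemma is the source of the exponent $2$. It says that on a cube of side $\ell$, wherever it is placed, $\lambda$ is mostly of order at least $\ell$.

\begin{lemma}\label{lem:small}
If $f$ is nondegenerate, then for every $s\in\cS$, every axis-parallel cube $R\subset\cA^k$ of side $\ell$ and every $\delta>0$,
\[
\vol(R\cap\Sigma_\delta(s))\le C\,\frac\delta\ell\,\vol R .
\]
\end{lemma}

\begin{proof}
The part of $R$ near $\partial\cA^k$ clearly obeys the bound. It remains to show $\vol(R\cap\{\lambda\le\tau\ell\})\le C\tau\ell^N$ for $\tau\in(0,1]$. By subdividing $R$, we may assume that $\ell$ is below a small constant.

Put $\phi_p(\ba)=J(s,\ba)^\top p$, so that $D\phi_p$ is the Hessian of $p\cdot F$. By nondegeneracy and compactness, there is $c>0$, independent of $s$, with the following property. If $|p|=1$ and $|\phi_p(\ba)|\le c$, then $|D\phi_p(\ba)v|\ge c|v|$ for all $v$ in some subspace of dimension $d+1$.

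Let $P$ be the set of unit vectors $p$ with $\min_R|\phi_p|\le\ell$. Fix $p\in P$, and let $E$ be the subspace above at a minimizing point. For small $\ell$, uniform continuity shows that $D\phi_p$ varies by at most $c/2$ on $R$. Hence $|\phi_p(\ba)-\phi_p(\ba')|\ge\frac c2|\ba-\ba'|$ whenever $\ba,\ba'\in R$ and $\ba-\ba'\in E$. Slicing $R$ parallel to $E$ gives
\begin{equation}\label{eq:slice}
\vol(R\cap\{|\phi_p|\le u\ell\})\le Cu^{d+1}\ell^N\qquad\text{for all }p\in P,\ u>0 .
\end{equation}

We now cover $P$, using a norm adapted to $R$ so that the size of the net does not depend on $\ell$. Let $\bar\ba$ be the centre of $R$, and put $|p|_*=|p|+|\phi_p(\bar\ba)|/\ell$ for $p\in\R^d$. On $R$ we have $|\phi_p-\phi_p(\bar\ba)|\le C\ell|p|$. Therefore $|p|_*\le C$ on $P$, and $\max_R|\phi_p|\le C\ell|p|_*$ for every $p\in\R^d$. By the volume bound, which holds for any norm, $P$ contains a $\tau$-net for $|\cdot|_*$ with at most $(C/\tau)^d$ points.

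If $\ba\in R$ and $\lambda(s,\ba)\le\tau\ell$, then $|\phi_p(\ba)|\le\tau\ell$ for some $p\in P$. The nearest net point $p'$ then has $|\phi_{p'}(\ba)|\le C\tau\ell$. Summing \eqref{eq:slice} over the net gives $C\tau^{-d}\tau^{d+1}\ell^N$.
\end{proof}

\begin{lemma}\label{lem:analytic}
A real-analytic system whose reachable sets all have nonempty interior is of finite type.
\end{lemma}

\begin{proof}
Let $\Delta_k=\det JJ^\top$ and $O_k=\{s:\Delta_k(s,\cdot)\not\equiv0\}$. These sets are open in $\cS$, and they cover it by Sard's theorem. In particular $Df$ has rank $d$ somewhere, and hence, by analyticity, on a dense subset of $\cS\times\cA$. If $s\in O_k$, then $(\ba,a)\mapsto(F_k(s,\ba),a)$ is a submersion on an open set. The image of that set is open, so it contains a point where $Df$ has rank $d$. Thus $O_k\subset O_{k+1}$, and by compactness $O_k=\cS$ for some $k$.

At each $(s,\ba)$, the Taylor series of $\Delta_k(s,\cdot)$ is nonzero. So $|\partial_v^j\Delta_k|\ge c>0$ on a convex neighbourhood, for some $j\ge0$ and some direction $v\in\R^N$. If $j=0$, small sublevel sets miss this neighbourhood. If $j\ge1$, we use the following estimate \citep[Section~2]{ccw1999}: when $|h^{(j)}|\ge c$ on an interval, the set $\{|h|\le u\}$ has length at most $C_j(u/c)^{1/j}$. Fubini's theorem and a finite cover give $\vol\{\Delta_k(s,\cdot)\le u\}\le Cu^{\nu/2}$ for some $\nu\in(0,1]$ and all $s$. Finally, $\Delta_k\le C\lambda^2$.
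\end{proof}

For the genericity theorem we need some terminology. Along a trajectory $z_t=(s_t,a_t)$, $0\le t<\ell$, write $A_t=\partial_sf(z_t)$ and $B_t=\partial_af(z_t)$. An \emph{extremal} of length $\ell$ is a trajectory with all $A_t$ invertible, together with nonzero vectors $p_0,\dots,p_\ell$ such that
\[
p_t=A_t^\top p_{t+1},\qquad B_t^\top p_{t+1}=0 .
\]
A \emph{loop} is a sequence $v_t=(x_t,u_t)\in\R^{d+m}$ with $x_{t+1}=A_tx_t+B_tu_t$ and $x_0=x_\ell=0$. Any $d+1$ consecutive steps support a loop with $u\neq0$, since $(d+1)m>d$. The extremal is \emph{flat} if the form
\[
\Omega(v,v')=\sum_{t<\ell}p_{t+1}\cdot D^2f(z_t)[v_t,v'_t]
\]
vanishes on all pairs of loops. A loop on a segment extends by zero, so every segment of a flat extremal is flat.

\begin{lemma}\label{lem:flat}
Put $\ell_1=2d(d+1)$ and $\ell_0=(2d+3)\ell_1$. Let $\cP$ be the space of polynomial maps $\R^{d+m}\to\R^d$ of degree at most $D$, where $D\ge3\ell_0$. Then almost every $f\in\cP$ has no flat extremal of length $\ell_0$.
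\end{lemma}

\begin{proof}
View a trajectory as a walk in a directed multigraph. Its $n_v$ vertices are the distinct states, including the last one. Its $n_e$ edges are the distinct pairs $z_t$, each leading from $s_t$ to $s_{t+1}$. Walks of length at most $\ell_0$ have finitely many combinatorial types, and we treat one type at a time.

At $n_e\le\ell_0$ distinct points, the values and the first and second derivatives of $f$ are independent linear coordinates on $\cP$. Indeed, to prescribe them at one point and make them vanish at the others, multiply a quadratic map by the cubes of affine functions that vanish at the other points but not at the given one.

We count dimensions as follows. The pairs consisting of $f$ and some data describing an extremal form a semialgebraic set. Suppose that the data range over a set of dimension $b$, and that for fixed data $f$ lies in a set of codimension greater than $b$. Then the pairs have dimension less than $\dim\cP$, and their projection to $\cP$ is a null set. Here we use two standard facts on semialgebraic maps: the image has dimension at most that of the source, and the source has dimension at most that of the target plus the largest dimension of a fibre \citep[Sections~2.8 and~9.3]{bcr1998}. The second fact also lets us impose conditions in stages: first on the values, then on the $A_t$, then on the $B_t$, and last on the second derivatives. We exclude three kinds of extremal.

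\emph{(i) Extremals with $n_e>n_v$.} The data are the vertices, the actions on the edges and the line through $p_0$, so $b=n_vd+n_em+d-1$. The endpoints of the edges impose $n_ed$ conditions on the values. Once the $A_t$ are chosen, the sequence $(p_t)$ is determined up to a common factor. One visit to each edge then imposes $m$ conditions on its matrix $B_t$. Hence $b$ minus the number of conditions is
\begin{equation}\label{eq:count}
(n_v-n_e+1)d-1,
\end{equation}
which is negative.

\emph{(ii) Flat extremals of length $\ell_1$ with distinct states.} Now $n_v=n_e+1$, and \eqref{eq:count} equals $2d-1$. Fix the first derivatives, split the steps into $2d$ windows of length $d+1$, and choose a nonzero loop $v$ on each window. The points $z_t$ are distinct, every $p_{t+1}$ is nonzero, and some $v_t$ is nonzero. So $\Omega(v,v)=0$ is a nontrivial linear condition on the second derivatives at the points of that window. This gives $2d$ further independent conditions.

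\emph{(iii) Flat extremals that make $2d+1$ turns around a simple cycle of length $n\le\ell_1$.} Put $\Phi=A_0^\top\cdots A_{n-1}^\top$, so that $p_{in}=\Phi^{-i}p_0$. By the Cayley--Hamilton theorem, $U=\operatorname{span}\{p_0,p_n,\dots,p_{(d-1)n}\}$ is invariant under $\Phi$. Fix $j=\dim U\ge1$. Take as data the $n$ points $z_t$ and the subspace $U$, so that $b=n(d+m)+j(d-j)$.

The values give $nd$ conditions. For given invertible $A_1,\dots,A_{n-1}$, the inclusion $\Phi U\subset U$ gives $j(d-j)$ independent linear conditions on $A_0$. For $t<n$, the matrix $B_t^\top$ annihilates $(A_0^\top\cdots A_t^\top)^{-1}U$, which gives $jmn$ conditions in total. So $b$ minus the number of conditions is $(1-j)mn$. This settles $j\ge2$.

If $j=1$, then $U$ determines $p_0$ up to scale, and we need one more condition. Contributions to $\Omega$ from different turns could cancel, so we choose two loops that prevent this. Take a loop $v$ on the first $d+1$ steps, and a time $t^*$ and coordinate $i$ with $u_{t^*,i}\ne0$. Let $t_0$ and $t_1$ be the first and last times $t\equiv t^*\pmod n$ with $u_{t,i}\ne0$. Let $v'$ be $v$ delayed by $t_1-t_0\le d$ steps. It is a loop, because the delay is a multiple of the period. In $\Omega(v,v')$, the coefficient of $\partial_{a_i}^2f(z_{t^*})$ is
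\[
\sum_{t\equiv t^*}u_{t,i}\,u_{t-t_1+t_0,\,i}\;p_{t+1}=u_{t_1,i}\,u_{t_0,i}\;p_{t_1+1}\ne0 .
\]
Thus $\Omega(v,v')=0$ is the required condition.

Now let $f$ lie outside these null sets, and suppose that it has a flat extremal of length $\ell_0$. Its graph is connected, and $n_e\le n_v$ by (i). So the graph has at most one cycle, even when directions are ignored. By (ii), the first $\ell_1$ steps repeat a state, and so do the last $\ell_1$ steps. Both parts therefore run around the unique cycle, whose length is at most $\ell_1$. Between a visit to one of its vertices in the first part and a visit to the same vertex in the last part, the walk is closed and has at least $(2d+1)\ell_1$ steps. Every edge of a closed directed walk lies on a directed cycle. So this walk makes at least $2d+1$ consecutive turns around the unique cycle, which (iii) excludes.
\end{proof}

We next turn to the policies. Let $P_{t,j}g(s)=\E[g(s_j)\,|\,s_t=s]$ under $\pi$ and the true dynamics.

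\begin{lemma}\label{lem:noise}
In the setting of Theorem~\ref{thm:noise}, for all $t\le j$ and all Lipschitz $g$,
\[
\Lip(P_{t,j}g)\le C\big(\Lip g+\sigma^{-q}\|g\|\big).
\]
\end{lemma}

\begin{proof}
By conditioning on the mixture components, we may assume \eqref{eq:explore}. Then $P_{t,t+k}g(s)=\int w\,g(F)\,d\ba$ with $w(s,\ba)=\prod_{i<k}\pi_{t+i}(a_i|s_i)$. Let $\bar\ba$ be the actions produced from $s$ by the feedback maps $\mu_{t+i}$. Since $f$ and these maps are Lipschitz, induction over the $k$ steps gives $|\ba-\bar\ba|\le C\sum_i|a_i-\mu_{t+i}(s_i)|$. Hence
\[
w+\sigma|\nabla_{s,\ba}w|\le C\sigma^{-N}e^{-c|\ba-\bar\ba|/\sigma},\qquad\int|\nabla_{s,\ba}w|\,d\ba\le C/\sigma .
\]
Suppose first that $g\in C^1$. Differentiating under the integral and applying Lemma~\ref{lem:ibp} with $\delta\le\sigma$ gives
\begin{equation}\label{eq:block}
\Lip(P_{t,t+k}g)\le\frac{C\|g\|}{\delta\max\{\delta,\inf\lambda\}}+C\Lip g\;\sup_s\int_{\Sigma_\delta(s)}w\,d\ba .
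\end{equation}
By mollification this holds for all Lipschitz $g$.

For a system of finite type, the last integral is at most $C\sigma^{-N}\delta^\nu$, and we take $\delta=c\sigma^{N/\nu}$. For a nondegenerate system, tile $\cA^k$ by cubes $R$ of side between $\sigma/2$ and $\sigma$. The exponential decay of $w$ gives $\sum_R\vol R\,\sup_Rw\le C$. By Lemma~\ref{lem:small}, the integral is then at most $C\delta/\sigma$, and we take $\delta=c\sigma$. For a linearly controllable system we have in addition $\inf\lambda>0$. In all three cases, for small $c$, \eqref{eq:block} becomes
\[
\Lip(P_{t,t+k}g)\le\tfrac12\Lip g+C\sigma^{-q}\|g\| .
\]
Over fewer than $k$ steps, direct differentiation gives the bound $C\Lip g+C\|g\|/\sigma$. Markov operators do not increase $\|g\|$, so iteration proves the lemma.
\end{proof}

A soft optimal policy can put almost all its mass on $\Sigma_\delta$. It does so only when the value rises sharply as a result. The following weighted gradient norm exploits this:
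\[
[U]_\beta=\sup_s e^{\beta U(s)/\alpha}|\nabla U(s)| .
\]
For $U\ge0$ it dominates $\Lip U$.

\begin{lemma}\label{lem:soft}
Let $f$ be of finite type, let $r$ and $U_0\ge0$ be $C^1$, and let $U_{i+1}=\cT_\gamma U_i$ with $\gamma\le1$. Suppose that a Lipschitz function $\bar U$ and $\kappa\in[0,1]$ satisfy $(1-\gamma)\|U_i-\bar U\|\le\kappa\alpha/k$ for $0\le i<k$. Then for $\beta\in(0,\alpha]$ and $\delta\in(0,1]$,
\[
[U_k]_\beta\le C_1(1+\Lip\bar U)\,\delta^{-2}e^{\beta\|U_k\|/\alpha}+C_1(\kappa+\delta^{\nu\beta})\,[U_0]_\beta .
\]
The constant $C_1\ge1$ depends only on $d,m,k,\nu,C_0,\|f\|_{C^2}$ and $\Lip r$.
\end{lemma}

\begin{proof}
Fix $s$ and put $Z_i=e^{U_i/\alpha}$. Draw $a_t$ from the density $\exp\frac1\alpha\big(r(s_t,a_t)+\gamma U_{k-t-1}(s_{t+1})-U_{k-t}(s_t)\big)$. The joint density of $\ba$ telescopes to
\[
\rho=\frac{w\,Z_0(F)}{Z_k(s)},\qquad w=\exp\frac1\alpha\Big(\sum_{t=0}^{k-1}r(s_t,a_t)-(1-\gamma)\sum_{t=1}^kU_{k-t}(s_t)\Big)\le e^{k/\alpha}.
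\]
Differentiating the Bellman recursion $k$ times in succession gives
\[
\nabla U_k(s)=\int\rho\,\nabla_s\Big(\sum_{t<k}\gamma^tr(s_t,a_t)+\gamma^kU_0(F)\Big)d\ba ,
\]
and therefore
\[
|\nabla U_k(s)|\le C+\frac\alpha{Z_k(s)}\Big|\int w\,\nabla_s(Z_0\circ F)\,d\ba\Big| .
\]
Let $\bar w$ be $w$ with each $U_{k-t}$ replaced by $\bar U$. Then $|\bar w-w|\le2\kappa w$ and $|\nabla_\ba\bar w|\le C(1+\Lip\bar U)w/\alpha$. We bound the integral with weight $w-\bar w$ directly, and apply Lemma~\ref{lem:ibp} to $\bar w$ and $Z_0$. Since $\int\rho=1$ and $\alpha\nabla Z_0=Z_0\nabla U_0$, we obtain
\[
|\nabla U_k(s)|\le C(1+\Lip\bar U)\delta^{-2}+C\int\rho\,\big(\kappa+\mathbf 1_{\Sigma_\delta(s)}\big)|\nabla U_0(F)|\,d\ba .
\]
Multiply by $Z_k(s)^\beta$. Inside the integral, use $Z_k(s)^\beta=(w/\rho)^\beta Z_0(F)^\beta\le e^k\rho^{-\beta}Z_0(F)^\beta$, which holds because $\beta\le\alpha$. By H\"older's inequality, $\int\rho^{1-\beta}\le1$ and $\int_{\Sigma_\delta}\rho^{1-\beta}\le(\vol\Sigma_\delta)^\beta\le C\delta^{\nu\beta}$. The lemma follows.
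\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Part (b) is Lemma~\ref{lem:small} with $R=\cA^k$, together with Lemma~\ref{lem:analytic}.

For (a), the tuples $(f,s,\ba,p)$ with $|p|=1$, $J^\top p=0$ and Hessian rank at most $d$ form a closed set, and $(s,\ba,p)$ ranges over a compact set. So nondegeneracy is an open condition.

Let $f$ be a locally invertible polynomial system outside the null set of Lemma~\ref{lem:flat}, and note that $k=(d+1)\ell_0$. Suppose $J^\top p=0$ with $p\ne0$. Setting $p_k=p$ and $p_t=A_t^\top p_{t+1}$ gives an extremal. By the chain rule, the Hessian of $p\cdot F$ on two action variations $u,u'$ equals $\Omega(v,v')$, where $v,v'$ solve the linearized dynamics from $x_0=0$. None of the $d+1$ consecutive segments of length $\ell_0$ is flat, so segment $i$ supports a loop $v^i$ with $\Omega(v^i,v^i)\ne0$. These loops have disjoint supports, so $\Omega(v^i,v^j)=0$ for $i\ne j$. Hence the Hessian has rank at least $d+1$.

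This proves the statement on polynomials. Density follows because polynomials are dense in $C^2$, and being a locally invertible system is an open condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The function $r_j(s)=\int\pi_j(a|s)r(s,a)\,da$ lies in $[0,1]$ and is $C/\sigma$-Lipschitz. Since $V_t^\pi=\sum_{j\ge t}\gamma^{j-t}P_{t,j}r_j$, Lemma~\ref{lem:noise} shows that $V_t^\pi$ and $Q_t^\pi$ are $CH\sigma^{-q}$-Lipschitz. Telescoping along a rollout of $\pi'$ in the model gives
\[
\hat\eta(\pi')-\eta(\pi)=\hat\E\sum_t\gamma^t\Big[Q_t^\pi(s_t,a_t)-V_t^\pi(s_t)+\gamma V_{t+1}^\pi(s_{t+1})-\gamma V^\pi_{t+1}(f(s_t,a_t))\Big].
\]
The mean of the first difference is at most $\epsilon_\pi\Lip Q_t^\pi$ in absolute value, and that of the second is at most $\epsilon\Lip V^\pi_{t+1}$. This proves the first bound. Starting the same argument from a given state and action gives $\|\hat Q_t^\pi-Q_t^\pi\|\le CH^2\sigma^{-q}\epsilon$.

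For the gradient, fix a unit direction in parameter space, and let $\dot\pi_t$ be the derivative of $\pi_t$ along it. Put $h_t(s)=\int\dot\pi_t(a|s)Q_t^\pi(s,a)\,da$, and define $\hat h_t$ in the same way from $\hat Q_t^\pi$. By \eqref{eq:param} and $q\ge1$,
\[
\|h_t\|\le CH/\sigma,\qquad\Lip h_t\le CH\sigma^{-q-1},\qquad\|\hat h_t-h_t\|\le CH^2\sigma^{-q-1}\epsilon .
\]
Replace the model by the true dynamics one step at a time, starting from the last step. Lemma~\ref{lem:noise} gives
\[
|\hat\E h_t(s_t)-\E h_t(s_t)|\le\epsilon\sum_{j=1}^t\Lip(P_{j,t}h_t)\le CtH\sigma^{-q-1}\epsilon .
\]
Insert these bounds in \eqref{eq:pg}, and use $\sum_t\gamma^t(H^2+tH)\le2H^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
To bound $L$ we may mollify $r$, so assume $r\in C^1$. Put $Y_i=\cT_\gamma^i0$. From $\Lip(\cT_\gamma U)\le\Lip r+\Lip f\,\Lip U$ we get
\begin{equation}\label{eq:crude}
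\Lip Y_i\le e^{Ci}.
\end{equation}

\emph{Episodic case.} Here $V_t^*=Y_{H-t}$. If $\alpha\le1/H$, then $M=H$ and \eqref{eq:crude} suffices. Otherwise put $\beta=\sqrt{\alpha/H}=1/M\le\alpha$, and define $\delta$ by $C_1\delta^{\nu\beta}=1/2$. Lemma~\ref{lem:soft} with $\bar U=0$ and $\kappa=0$ gives, for $i+k\le H$,
\[
[Y_{i+k}]_\beta\le C_1(2C_1)^{2M/\nu}e^M+\tfrac12[Y_i]_\beta .
\]
Since $[Y_i]_\beta\le C$ for $i<k$, and $M\ge1$, we conclude that $L\le e^{CM}$.

\emph{Discounted case.} Constants may now depend on $\alpha$. We apply Lemma~\ref{lem:soft} twice, the first time to construct $\bar U$. Put
\[
\beta=\frac\alpha{\sqrt H},\quad\kappa=\frac1{4C_1},\quad\xi=\frac{\kappa\alpha}{3k},\quad i_0=\Big\lceil H\log\frac1\xi\Big\rceil,\quad n=\Big\lfloor\frac{\xi H}k\Big\rfloor,\quad\bar U=\cT_1^{nk}Y_{i_0}.
\]
For $i\ge i_0$ we have $\|Y_i-V^*\|\le\gamma^iH\le\xi H$. Also $\|\cT_1V^*-V^*\|\le(1-\gamma)\|V^*\|\le1$. Since $\cT_1$ is nonexpansive, $\|\bar U-V^*\|\le\xi H+nk\le2\xi H$. Therefore
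\begin{equation}\label{eq:close}
(1-\gamma)\|Y_i-\bar U\|\le3\xi=\kappa\alpha/k\qquad\text{for all }i\ge i_0 .
\end{equation}

By \eqref{eq:crude} and $H\le(n+1)k/\xi$, we have $[Y_{i_0}]_\beta\le e^{C_2(n+1)}$ for a constant $C_2$. Define $\delta$ by $C_1\delta^{\nu\beta}=\min\{1/4,e^{-C_2}\}$, so that $\delta^{-2}\le e^{C\sqrt H}$. The undiscounted iterates leading to $\bar U$ lie in $[0,2H]$. Applying Lemma~\ref{lem:soft} to them $n$ times, with discount $1$ and with its $\kappa$ and $\bar U$ set to zero, gives
\[
\Lip\bar U\le[\bar U]_\beta\le2C_1\delta^{-2}e^{2\sqrt H}+e^{C_2}\le e^{C\sqrt H}.
\]
By \eqref{eq:close}, the lemma now applies to the discounted iterates with this $\bar U$ and $\kappa$. It gives $[Y_{i+k}]_\beta\le e^{C\sqrt H}+\frac12[Y_i]_\beta$ for $i\ge i_0$. Since $Y_i\to V^*$ uniformly, $L\le2e^{C\sqrt H}$. Finally, $\sqrt H\le M$.

\emph{Regret.} The Bellman equations give $\|\hat Q_t^*-Q_t^*\|\le\gamma(\|\hat Q_{t+1}^*-Q_{t+1}^*\|+L\epsilon)$. So $\|\hat Q_t^*-Q_t^*\|\le HL\epsilon$. The bound on $\Reg(\hat\pi)$ follows from \eqref{eq:regret} and \eqref{eq:kl} in Appendix~\ref{app:derivation}, with $\Delta=2HL\epsilon$.

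For $\tilde\pi$, let $b_t=\|V_t^*-\tilde V_t\|$. The function $r+\int\tilde V_{t+1}\,d\hat p-Q_t^*$ takes values in $[-b_{t+1}-L\epsilon,\,L\epsilon]$. By \eqref{eq:regret} and \eqref{eq:kl},
\[
b_t\le b_{t+1}+\frac{(b_{t+1}+2L\epsilon)^2}{8\alpha},\qquad b_H=0 .
\]
If $HL\epsilon\le\alpha$, backward induction gives $b_t\le2(H-t)L^2\epsilon^2/\alpha\le2L\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lownoise}]
Write $s=(s^1,\dots,s^d)\in\cS=[-3,3]^d$, and let $r=\min\{1,(s^1+\frac12)_+\}$. Take a smooth $h$ with $h'>0$, $|h|\le2$ and $h(x)=3x$ for $|x|\le\frac12$. Put
\[
f^0(s,a)=\Big(h(s^1)+\frac{|a|^2}{4m},\ \frac{s^2}4,\ \dots,\ \frac{s^d}4\Big),
\]
and let $\mathcal U$ be the $C^2$ ball of small radius $\iota$ around $f^0$. Its members are locally invertible systems.

Consider the equations
\[
f(s,a)=s,\qquad(\partial_sf)^\top p=\varrho p,\qquad(\partial_af)^\top p=0,\qquad p^1=1
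\]
in the unknowns $(s,a,p,\varrho)$. For $f^0$ they have the solution $(0,0,e_1,3)$. After $p^1$ is eliminated and the unknowns are reordered, the Jacobian there is diagonal with nonzero entries. By the implicit function theorem, each $f\in\mathcal U$ has a solution $(s^*,a^*,p,\varrho)$ within $C\iota$ of this one.

Start at $s^*$ and play $a_t=a^*+\sigma\zeta_t$, where the $\zeta_t$ are independent with a fixed Lipschitz density supported in the unit ball. This policy is $\sigma$-exploring. Put $x=p\cdot(s-s^*)$, and let $y$ be the last $d-1$ coordinates of $s-s^*$. Suppose that
\[
|s^1|\le\tfrac12\qquad\text{and}\qquad|y|\le|x|+\sigma .
\]
Then $|x|\le1$ and $|s-s^*|\le C(|x|+\sigma)$. The linear part of $p\cdot(f(s,a)-s^*)$ at $(s^*,a^*)$ is $\varrho x$. Since $f^0$ is affine in $s$ on this slab, the Taylor remainder is at most $\sigma^2/4+C\iota(x^2+\sigma^2)$. For small $\iota$, the next state under $f$ therefore satisfies
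\[
|x'-3x|\le\tfrac12|x|+\sigma^2,\qquad|y'|\le\tfrac14|y|+C\iota(|x|+\sigma)\le|x|+\sigma .
\]
Passing to $f\pm2\sigma^2e_1$ adds $\pm2\sigma^2$ to $x'$ and leaves $y'$ unchanged. So $\pm x\ge0$ implies $\pm x'\ge2|x|+\sigma^2$, and the inequality $|y|\le|x|+\sigma$ persists.

Thus the state leaves the slab within $C\log(1/\sigma)$ steps. Since $|x-s^1|\le C\iota$, it enters $\{\pm s^1>\frac12\}$, with the sign of the offset. This set is invariant when $\iota$ and $\sigma_0$ are small. From then on the reward is $1$ for the plus sign and $0$ for the minus sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowsoft}]
Let $\cS=[-10,7]$. Let $\psi$ be smooth with values in $[0,1]$, equal to $0$ for $s\le4$ and to $1$ for $s\ge5$. Take a smooth $h$ with $h'>0$, $h(s)=3s$ on $[-\frac14,1]$, $h(-10)>-9$, $h(-3)<-3$, $h(-2)>-1$ and $h(5)<4$. Put
\[
f^0(s,a)=(1-\psi(s))\Big(h(s)+\frac{a-1}2\Big)+\psi(s)\big(s-6+4(a-1)\big).
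\]
The reward depends only on $s$. It is $\frac12$ on $[-10,-3]$, $0$ on $[-2,\frac12]\cup[5,7]$, $1$ on $[1,4]$, and linear in between. Let $\mathcal U$ be a small neighbourhood of $f^0$. Every $f\in\mathcal U$ has these properties:
\begin{itemize}
\item $\frac14\le\partial_af\le5$ everywhere, $\partial_sf>0$ for $s\le4$, and $\partial_sf\ge2$ for $s\in[-\frac14,1]$.
\item $f(e,1)=e$ for some $e$ with $|e|\le\frac18$.
\item Some $s_0\in[5,7]$ has $f(s_0,1)=e$, $f(s_0,0)\le-3$ and $\partial_af(s_0,\cdot)\ge3$.
\item The intervals $[-10,-3]$, $[-10,e]$, $[-2,e]$ and $[1,4]$ are invariant under all actions. By monotonicity, this only has to be checked at the endpoints.
\end{itemize}
Start at $s_0$, and put $n=\lfloor M/16\rfloor-4$, $\epsilon=2^{-n}$ and $f_\pm=f\pm\epsilon\psi$. Since $M\ge\sqrt H$, for large $H_0$ we have $\epsilon\le e^{-M/50}$, and $f_\pm$ are systems. They agree with $f$ for $s\le4$.

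Fix a policy, and let $u$ be the probability that $a_0\ge\frac34$. It is the same in both systems. If $a_0<\frac34$, then $s_1\le e$ in both systems, and no reward exceeds $\frac12$. If $a_0\ge\frac34$, then under $f_-$ we have $s_1\in[-2,e]$, and all rewards vanish. The entropy term has nonpositive mean. So the soft returns under $f_-$ and $f_+$ are at most $(1-u)H/2$ and $(1+u)H/2$, and their sum is at most $H$.

Under $f_-$, draw $a_0$ uniformly from $[-1,0]$ and later actions uniformly from $\cA$. Then $s_1\le-3$, and the soft return is at least $(H-1)/2-\log2\ge H/2-2$.

Under $f_+$, draw the first $n+3$ actions uniformly from $[1-\epsilon/20,1]$ and later actions uniformly from $\cA$. Put $y_t=s_t-e-\epsilon/4$. Then $y_1\ge\epsilon/2$, and $y_{t+1}\ge2y_t$ during this phase as long as $s_t\le1$. So the state is in $[1,4]$ by time $n+3$. Each restricted action costs $\alpha\log(40/\epsilon)\le\alpha(n+4)$ in entropy. The soft return is therefore at least
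\[
H-(n+3)-\alpha(n+4)^2\ge H-\frac M{16}-\frac{\alpha M^2}{256}\ge\frac{7H}8 .
\]
The two regrets of the fixed policy thus sum to at least $3H/8-2\ge H/4$.
\end{proof}

\section{Derivation}\label{app:derivation}
We record the standard computations used above.

Let $\pi$ be a Markov policy with true soft values $U_t$. Since $\alpha\log\pi_t^*=Q_t^*-V_t^*$, subtracting the two Bellman equations gives
\begin{equation}\label{eq:regret}
(V_t^*-U_t)(s)=\alpha\KL\big(\pi_t(\cdot|s)\,\|\,\pi_t^*(\cdot|s)\big)+\gamma\int\pi_t(a|s)\,(V_{t+1}^*-U_{t+1})(f(s,a))\,da .
\end{equation}
Suppose that, at a given state, $\pi_t\propto\pi_t^*e^{g/\alpha}$, where $g$ takes values in an interval of length $\Delta$. Then $\log(\pi_t/\pi_t^*)\le\Delta/\alpha$. The divergence also equals $\int_0^1x\operatorname{Var}_x(g/\alpha)\,dx$, where the variance is taken under the density proportional to $\pi_t^*e^{xg/\alpha}$. This variance is at most $\Delta^2/(4\alpha^2)$. Hence
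\begin{equation}\label{eq:kl}
\alpha\KL(\pi_t\,\|\,\pi_t^*)\le\min\Big\{\Delta,\frac{\Delta^2}{8\alpha}\Big\}.
\end{equation}

Finally, we check \eqref{eq:explore} for two policy classes. A truncated Gaussian has density $e^{-|a-\mu(s)|^2/2\sigma^2}/Z(s)$ on $\cA$. If $\mu$ is Lipschitz with values in $\cA$, then $Z\ge c\sigma^m$ and $|\nabla Z|\le C\sigma^{m-1}$, which gives \eqref{eq:explore}. A squashed Gaussian is $a=\tanh(b(s)+\sigma\zeta)$ with $\zeta$ standard normal. If $b$ is bounded and Lipschitz, the density and $\sigma$ times its gradient are at most $C\sigma^{-m}e^{-|\zeta|^2/2+C|\zeta|}$. Since $|a-\tanh b(s)|\le\sigma|\zeta|$, this gives \eqref{eq:explore} with $\mu=\tanh b$.

\end{document}
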